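# The Cost of Self-Consistency for Generative Mutual Information Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Ermon (2020) estimate mutual information (MI) by fitting generative models to a joint distribution and its two marginals, and observe that the estimate fails their data-processing test. We ask what it takes to repair this. We work with infinite data and exact optimization, use one model class per dimension for all three fits, and require the tests on every data distribution.

On binary data, suppose the models can fit one strictly positive non-product distribution. If deleting coordinates never increases the estimate, in any dimension, then the model for $d$ bits needs $2^{d-1}-1$ parameters. If the independence or additivity test also holds, the estimator equals MI and needs $2^d-1$ parameters. Both counts are attained. For permutation-closed classes that fit independent copies of one such distribution, we also bound the estimation error by the test violations. On real data, under mild regularity, affine-closed classes that pass the deletion test must be Gaussian or exact on all bounded, compactly supported densities.

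## 1 Introduction

The true MI of a real dataset is rarely known, which makes estimators hard to evaluate. Song and Ermon (2020) proposed three *self-consistency* tests that need no ground truth: independence, data processing and additivity. Their discriminative estimators failed additivity. Their generative estimator $I_{\mathrm{GM}}$ did well on additivity in the masking experiments but failed the other two tests. They named limited model capacity as a possible cause of the data-processing failure.

This leaves room for improvement. The generative approach is not a certified lower bound, so it escapes the sample-size barrier of McAllester and Stratos (2020). The tests also appear to ask for much less than accuracy. One might therefore hope for a moderately sized architecture whose estimates are biased but self-consistent.

In this paper, we show how limited this option is when the three models share an architecture and the tests must hold on all data distributions. We use only a weak form of data processing: deleting coordinates should not increase the estimate.

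First, on binary data, one perfectly fitted positive non-product law forces an exponential number of parameters, and we find the exact number. Second, for permutation-closed architectures that fit independent copies of such a law, approximate self-consistency implies approximate accuracy. Those of subexponential description length must violate a test by $d/\log^2 d$ nats on at most $d$ bits, for infinitely many $d$. Third, on real data, regular affine-closed architectures have no self-consistent option between Gaussian and universal models.

The proofs view the test as a closure property. It forces the well-fitted distributions to be closed under conditionally independent gluing, and we show that gluing is powerful enough to simulate circuits.

## 2 Background and Related Work

### 2.1 Notations

Coordinates are either bits or real numbers. A *data law* is any law on $\{0,1\}^d$, or any law on $\mathbb R^d$ with bounded density and bounded support. We write $H$ for Shannon or differential entropy, in nats. We identify a random vector with its law when convenient. The subvector $X_S$ keeps the coordinates in $S$ in their original order.

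An *architecture* is a sequence of nonempty sets $\mathcal M_d$, one for each dimension. Its *models* are strictly positive functions of total mass at most one. Allowing mass below one covers exponentiated evidence lower bounds. Define the optimal loss and the approximation gap by
$$L(X)=\inf_{m\in\mathcal M_d}\mathbb E[-\log m(X)],\qquad G(X)=L(X)-H(X)\ge0,$$
with $L(\emptyset)=G(\emptyset)=0$. The architecture *fits* $X$ if $G(X)=0$.

For binary data, $\mathcal M_d$ *has $k$ parameters* if it is a finite union of images of maps from subsets of $\mathbb R^k$. Each map must be either Lipschitz on a bounded domain or definable in the real field with exponentiation. The latter includes networks with ReLU, sigmoid and softmax units and unbounded weights.

### 2.2 Generative mutual information estimation

With infinite data and exact optimization, the estimator in Eq. (9) of Song and Ermon (2020) is
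$$I_{\mathrm{GM}}(X;Y)=L(X)+L(Y)-L(X,Y)=I(X;Y)+G(X)+G(Y)-G(X,Y).\tag{1}$$
We consider three tests, each required for every data law.

1. (Masking) $I_{\mathrm{GM}}(X_S;Y_T)\le I_{\mathrm{GM}}(X;Y)$ for all $S,T$, possibly empty.
2. (Independence) $I_{\mathrm{GM}}(X;Y)=0$ for independent $X,Y$.
3. (Additivity) $I_{\mathrm{GM}}([X_1,X_2];[Y_1,Y_2])=2I_{\mathrm{GM}}(X;Y)$ for independent copies $(X_i,Y_i)$ of $(X,Y)$.

Masking is the special case of their data-processing test in which the processing deletes coordinates.

McAllester and Stratos (2020) propose a related difference-of-entropies estimator. Their impossibility theorem concerns high-confidence lower bounds from finitely many samples, so it does not apply to (1). The loss $L$ is the $\mathcal V$-entropy of Xu et al. (2020), who note that restricted model classes can violate data processing. Steudel et al. (2010) study submodular information measures, including ones built from compressors. Kong (2026) rules out dependence measures that extend smoothly to the boundary of the simplex and obey data processing under all channels between finite alphabets. We assume no smoothness and use only coordinate deletions, and our conclusions concern model size.

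Parameter counting is standard for models already known to be universal (Montúfar and Ay, 2011). Here the work lies in deriving universality from the tests.

## 3 Self-consistency as closure under gluing

Suppose the laws of $(X,Z)$ and $(Z,Y)$ have the same $Z$-marginal. Their *gluing along $Z$* is the joint law under which $X$ and $Y$ are conditionally independent given $Z$. Empty $Z$ gives the product. This is the Markov combination of Dawid and Lauritzen (1993). Gluing a law with itself is the copy construction of Zhang and Yeung (1998).

**Lemma 1.** *For every data law,*
$$I_{\mathrm{GM}}(X;Y_T)-I_{\mathrm{GM}}(X;Y)=G(X,Y)+G(Y_T)-G(X,Y_T)-G(Y)-I(X;Y\mid Y_T),\tag{2}$$
$$I_{\mathrm{GM}}(X_S;Y)-I_{\mathrm{GM}}(X;Y)=G(X,Y)+G(X_S)-G(X_S,Y)-G(X)-I(X;Y\mid X_S).\tag{3}$$

Both identities follow from (1) and the chain rule. Under the masking test their left sides are nonpositive. Thus, if the architecture fits two overlapping laws, it fits their gluing and their overlap.

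Call a set of laws on binary vectors a *gluing class* if it is closed under coordinate permutations, marginalization, gluing, and limits in each fixed dimension. For a law $P$ on $\{0,1\}^d$ and $q\in(0,1)$, draw $B\sim P$ and, independently, i.i.d. bits $U_0,U_1\sim\mathrm{Ber}(q)$. Let $\Phi_q(P)$ be the law of $(U_{B_1},\dots,U_{B_d})$. This is a divide-and-color model (Steif and Tykesson, 2019). Writing $\bar P$ for $P$ with all bits flipped,
$$\Phi_q(P)=q(1-q)(P+\bar P)+q^2\delta_{\mathbf 1}+(1-q)^2\delta_{\mathbf 0}.\tag{4}$$

**Theorem 1.** *If a gluing class contains a strictly positive non-product law, then for some $q\in(0,1)$ it contains $\Phi_q(P)$ for every law $P$ in every dimension.*

The difficulty is that a conditional distribution can be attached only to inputs with exactly the right joint law. We first construct a noiseless copy of a bit, then a random choice between two blocks of bits. A record of that choice serves as a reusable control for multiplexers, and trees of multiplexers produce $\Phi_q(P)$. All proofs are in Appendix A.

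## 4 Limitations of generative estimators

### 4.1 Self-consistency on binary data requires exponentially many parameters

**Theorem 2.** *Suppose a binary architecture fits some strictly positive non-product law, and $I_{\mathrm{GM}}$ passes the masking test in every dimension.*

*(i) If $\mathcal M_d$ has $k$ parameters, then $k\ge2^{d-1}-1$.*

*(ii) If $I_{\mathrm{GM}}$ also passes the independence test or the additivity test in every dimension, then $G\equiv0$. Hence $I_{\mathrm{GM}}=I$ on every law, and $k\ge2^d-1$.*

*Each bound is attained by one architecture simultaneously for all $d$.*

For normalized models, the fitting assumption holds as soon as one model is not a product. No symmetry is assumed, so autoregressive models with a fixed ordering are covered.

Song and Ermon regard their tests as necessary for accuracy but not sufficient. For the estimators in part (ii), they are sufficient.

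### 4.2 Approximate self-consistency implies approximate accuracy

In practice one would tolerate small violations. Let $\varepsilon(d)$ be the largest violation of the masking or independence test on at most $d$ bits in total. That is, it is the supremum of $I_{\mathrm{GM}}(X_S;Y_T)-I_{\mathrm{GM}}(X;Y)$ over all pairs and masks, and of $|I_{\mathrm{GM}}(X;Y)|$ over independent pairs. Put
$$\Delta(d)=\sum_{j\ge1}2^{-j}\varepsilon(2^jd).$$

**Theorem 3.** *Suppose a binary architecture is closed under coordinate permutations, and $G(p^{\otimes n})=o(n)$ for some strictly positive non-product law $p$. Then $G(P)\le\Delta(d)$ for every law $P$ on $d$ bits. For $(X,Y)$ with $d$ bits in total,*
$$-\Delta(d)\le I_{\mathrm{GM}}(X;Y)-I(X;Y)\le2\Delta(d).$$
*There is such an architecture with $\max_PG(P)=\Delta(d)=\log2$ for every $d$.*

For example, violations of at most $\varepsilon$ in all dimensions imply an error of at most $2\varepsilon$ on every law. The assumption on $p$ holds whenever the architecture can represent independent copies of one noisy pair of bits.

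**Corollary 1.** *Under the assumptions of Theorem 3, $\log_2|\mathcal M_d|\ge\lfloor2^{d-1}e^{-\Delta(d)}\rfloor$. If $\log_2|\mathcal M_d|\le2^{(1-c)d}$ for some $c>0$ and infinitely many $d$, then*
$$\varepsilon(d)\ge d/\log^2d\quad\text{for infinitely many }d.$$

Here $\log_2|\mathcal M_d|$ is at most the number of bits used to store a model. If each $\mathcal M_d$ contains the uniform law, then $0\le L\le d\log2$, so $\varepsilon(d)=O(d)$. The lower bound is within a factor $O(\log^2d)$ of this trivial upper bound.

### 4.3 Affine-closed architectures must be Gaussian or universal

On real data there is an inexpensive self-consistent architecture. With Gaussian models, $I_{\mathrm{GM}}$ is the MI of the Gaussian law with the data's covariance, and it passes all three tests. The next theorem shows that this architecture cannot be enlarged gradually.

**Theorem 4.** *Suppose every model is a probability density with finite second moment, bounded away from zero on bounded sets. Suppose each $\mathcal M_d$ is closed under invertible affine maps. If $I_{\mathrm{GM}}$ passes the masking test in total dimension at most $d_0$, where $d_0\ge4$, then one of the following holds.*

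*(i) For every $d\le d_0-1$, $\mathcal M_d$ is exactly the set of nondegenerate Gaussians.*

*(ii) For every data law of dimension at most $d_0-2$, $G=0$ and $I_{\mathrm{GM}}=I$.*

**Corollary 2.** *Assume the regularity and affine closure in Theorem 4. Suppose some model of dimension at most three is non-Gaussian. Suppose also that, for a fixed $K$, every set $\{m>1\}$ with $m\in\mathcal M_1$ is a union of at most $K$ intervals. Then the masking test fails on a data law of dimension at most four.*

This covers mixtures of a fixed number (at least two) of Gaussians, and the class of all positive log-concave densities. The interval condition also holds for every parametric density definable in the real field with exponentiation.

## 5 Self-consistent estimators outside the assumptions

Two examples show that the fitting assumption and the shared architecture are both needed in Theorem 2.

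**A loose likelihood bound.** Dequantize binary data as in Theis et al. (2016), using
$$m(x)=\exp\mathbb E_u\log\mathcal N(x+u;\mu,\Sigma),\qquad u\sim\mathrm{Unif}[0,1)^d.$$
Jensen's inequality gives total mass at most one, and $L(X)=\frac12\log\det\big(2\pi e(\mathrm{Cov}X+\mathrm{Id}/12)\big)$. Thus $I_{\mathrm{GM}}$ is the MI of a Gaussian vector with covariance $\mathrm{Cov}(X,Y)+\mathrm{Id}/12$, where $\mathrm{Cov}(X,Y)$ is the full covariance matrix of the pair. It passes all three tests.

**A different class for the joint law.** Fit the marginals by product laws. Fit the joint by products of single bits and disjoint pairs $(X_i,Y_j)$, with arbitrary positive laws on the pairs. The estimate is the maximum weight of a matching with edge weights $I(X_i;Y_j)$. It cannot increase under deletion, vanishes under independence, and doubles on two independent copies.

| Models on $d$ bits | Parameters | Masking | Independence | Additivity |
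|---|---|---|---|---|
| All positive laws | $2^d-1$ | ✓ | ✓ | ✓ |
| Positive laws with $m=\bar m$ | $2^{d-1}-1$ | ✓ | ✗ | ✗ |
| Dequantized Gaussian bound | $d(d+3)/2$ | ✓ | ✓ | ✓ |
| Matched pairs, product marginals | $O(d)$ and a matching | ✓ | ✓ | ✓ |

*Table 1: The first two rows attain the bounds of Theorem 2. Each of the last two drops one assumption.*

## 6 Discussion

Under our assumptions, a moderate increase in capacity cannot remove the data-processing failures of $I_{\mathrm{GM}}$. On binary data, passing two of the tests costs exactly as many parameters as representing every distribution. On real data, a regular affine-closed architecture that passes the masking test in all dimensions and has one non-Gaussian model is already universal.

These are worst-case statements, and an estimator may still pass the tests on a particular dataset. The binary bounds for dimension $d$ use tests in larger dimensions. We have not treated larger finite alphabets or evidence lower bounds on real data. Section 5 suggests that inexpensive self-consistent estimators should be sought among deliberately smoothed losses or asymmetric model classes.

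## References

- A. P. Dawid and S. L. Lauritzen. Hyper Markov laws in the statistical analysis of decomposable graphical models. *Annals of Statistics*, 1993.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- D. H. Hyers. On the stability of the linear functional equation. *PNAS*, 1941.
- Y. Kong. Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225, 2026.
- M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- D. McAllester and K. Stratos. Formal limitations on the measurement of mutual information. *AISTATS*, 2020.
- G. Montúfar and N. Ay. Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines. *Neural Computation*, 2011.
- Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.
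- J. Song and S. Ermon. Understanding the limitations of variational mutual information estimators. *ICLR*, 2020.
- J. Steif and J. Tykesson. Generalized divide and color models. *ALEA*, 2019.
- B. Steudel, D. Janzing and B. Schölkopf. Causal Markov condition for submodular information measures. *COLT*, 2010.
- L. Theis, A. van den Oord and M. Bethge. A note on the evaluation of generative models. *ICLR*, 2016.
- A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 1996.
- Y. Xu, S. Zhao, J. Song, R. Stewart and S. Ermon. A theory of usable information under computational constraints. *ICLR*, 2020.
- Z. Zhang and R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 1998.

## A Proofs

We use two consequences of the o-minimality of the real exponential field (Wilkie, 1996; van den Dries, 1998). The closure of a definable image of a subset of $\mathbb R^k$ is a finite union of $C^1$ manifolds of dimension at most $k$. A definable family of subsets of $\mathbb R$ has a bounded number of connected components.

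### A.1 Proofs in Section 3

**Proof of Theorem 1.** Let $\mathcal C$ be the gluing class.

*Step 1: noisy copies.* In the given non-product law, some bit $X\sim\mathrm{Ber}(q)$ is dependent on the remaining bits $Z$. Glue the law with itself along $Z$ and keep the pair $(X,X')$. Then
$$\Pr(X'=1\mid X)=q+\theta(X-q),\qquad\theta=\frac{\mathrm{Var}(\mathbb E[X\mid Z])}{q(1-q)}.$$
Dependence gives $\theta>0$, and strict positivity gives $\theta<1$. By gluing chains of such pairs, we can attach to any $\mathrm{Ber}(q)$ coordinate a noisy copy with any correlation $t\in\{\theta,\theta^2,\dots\}$.

*Step 2: resampling.* Let $(V,Z)\in\mathcal C$, and let $S=S(V)$ be the conditional law of $Z$ given $V$. We claim that $(V,V')\in\mathcal C$, where $V'$ is a conditionally independent copy of $V$ given $S$.

Glue $N$ copies along $V$ to obtain $(V,Z^N)$. Glue this law with itself along $Z^N$, and keep $(V,V'')$. Since $V$ and $Z^N$ are conditionally independent given $S$,
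$$\Pr(V=v,V''=v'')=\Pr\big(S(V)=S(v),\,S(V'')=S(v'')\big)\Pr(v\mid S(v))\Pr(v''\mid S(v'')).$$
The variable $S$ takes finitely many values, and the empirical law of $Z^N$ estimates it consistently. Hence $\Pr(S(V)\ne S(V''))\to0$, which proves the claim.

Taking $V$ to be a bit and $Z$ a noisy copy shows that we can attach an exact copy of any $\mathrm{Ber}(q)$ coordinate.

*Step 3: resampling given symmetric statistics.* Let $R$ be one bit and $V$ a block of $n$ bits, all i.i.d. $\mathrm{Ber}(q)$. Call a function $f(r,v)$ *admissible* if $(R,V,W)\in\mathcal C$ for a bit $W\sim\mathrm{Ber}(q)$ with $\Pr(W=1\mid R,V)=f(R,V)$. Coordinates are admissible.

Take finitely many admissible $f_a$. Glue their output bits along $(R,V)$ and replace each by a noisy copy $Z_a$ of correlation $t$. Given $(R,V)$, the $Z_a$ are independent with means $q+t(f_a-q)\in(0,1)$.

Now glue $k$ copies of this law along $(R,Z)$, obtaining $(R,V_1,\dots,V_k,Z)$. By Bayes' rule,
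$$\Pr(z\mid r,v_1,\dots,v_k)\propto\Pr(z\mid r)^{1-k}\exp\Big(\sum_az_a\sigma_a\Big),$$
where
$$\sigma_a=\sum_{j=1}^k\varphi_t(f_a(r,v_j)),\qquad\varphi_t(u)=\operatorname{logit}(q+t(u-q)).$$
Append an exact copy of $R$ to $Z$. The conditional law of the enlarged $Z$ determines, and is determined by, $(r,(\sigma_a)_a)$. Step 2 therefore lets us attach a resample of $(R,V_1,\dots,V_k)$ given this statistic.

As $t\to0$, the law of $(R,V_1,\dots,V_k)$ converges to that of i.i.d. $\mathrm{Ber}(q)$ bits. Suppose the level sets of the statistic are the same for all small $t>0$. Then closure under limits shows that $\mathcal C$ contains these i.i.d. bits together with a resample from their level set. We apply this twice.

(a) Take $k=3$, $n=1$ and $f(r,v)=v$. The level sets fix $r$ and $v_1+v_2+v_3$. The resampled first bit is $\mathrm{Ber}(q)$ and has conditional mean $(v_1+v_2+v_3)/3$. By gluing this law, the average of any three distinct coordinates of $(R,V)$ is admissible, for every $n$.

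(b) Take $k=2$, any $n$, and the functions $v_i$ and $(r+v_i+v_l)/3$ for $i<l$. Write the two blocks as $v,w$. The statistics of the coordinate functions determine $v+w$. If the blocks disagree at both $i$ and $l$, the statistic for $(i,l)$ equals
$$\varphi_t\big(\tfrac r3\big)+\varphi_t\big(\tfrac{r+2}3\big)\ \text{ if }v_i=v_l,\qquad2\varphi_t\big(\tfrac{r+1}3\big)\ \text{ otherwise}.$$
For either value of $r$, the difference of these expressions is analytic in $t$ on an open interval containing $[0,1)$. It is unbounded as $t\uparrow1$, so it is nonzero for all small $t>0$.

The statistic thus determines which coordinates of $v$ are equal within the disagreement set. It is also symmetric in $v,w$. Its level sets therefore fix exactly $r$ and the unordered pair $\{v,w\}$. We conclude that
$$(V_1,V_2,V_J)\in\mathcal C,\tag{5}$$
where $V_1,V_2$ are independent blocks of i.i.d. $\mathrm{Ber}(q)$ bits, and $J$ is independent and uniform on $\{1,2\}$.

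*Step 4: multiplexers.* In (5), write $V_j=(c_j,a_j)$ with $a_j$ the last bit. Call $C=(c_1,c_2,c_J)$ a *control*. It is independent of $(a_1,a_2)$, and it determines $J$ unless $c_1=c_2$.

Suppose a member of $\mathcal C$ contains a control and two $\mathrm{Ber}(q)$ bits, and these three are independent. Gluing with $(C,a_1,a_2,a_J)$ appends a copy of one of the two bits. The control makes the selection, except that a fresh fair coin does so when $c_1=c_2$.

Let $P$ have dyadic probabilities, so it is the law of $B(\omega)$ for uniform $\omega\in\{1,2\}^s$. Start with $s$ independent controls and independent $\mathrm{Ber}(q)$ bits $U_{\omega,b}$, for $\omega\in\{1,2\}^s$ and $b\in\{0,1\}$. For each $i\le d$, build a binary tree of selections with leaves $U_{\omega,B_i(\omega)}$. Use the $l$-th control throughout level $l$ of every tree.

Conditional on all controls and fresh coins, the two inputs to any node are distinct leaves. They are therefore independent $\mathrm{Ber}(q)$ bits, independent of the controls, and every gluing is valid.

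Except with probability at most $s(q^2+(1-q)^2)^{n-1}$, the roots equal $(U_{\omega,B_i(\omega)})_{i\le d}$ at $\omega=(J_1,\dots,J_s)$. This vector has law $\Phi_q(P)$. Keeping only the roots and letting $n\to\infty$ gives $\Phi_q(P)\in\mathcal C$. Dyadic laws are dense, so this holds for all $P$. ∎

### A.2 Proofs in Sections 4.1 and 4.2

On binary data, $G$ is continuous in each dimension. Indeed, $L$ is upper semicontinuous as an infimum of linear functions. If $P_n\to P$, then $P_n\ge(1-\eta)P$ eventually for each $\eta>0$. Since $-\log m\ge0$, this gives $L(P_n)\ge(1-\eta)L(P)$.

Also, if $G(P)=0$, then $P$ is a pointwise limit of models. A minimizing sequence has mass tending to one, and Pinsker's inequality applies after normalization.

**Proof of Theorem 2.** Let $\mathcal F=\{G=0\}$, which is closed under limits. We first extract a gluing class from $\mathcal F$, keeping track of coordinate order.

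Let $(U,Z)\in\mathcal F$, and let $U'$ be a conditionally independent copy of $U$ given $Z$. Identity (2), with $X=U'$, $Y=(U,Z)$ and $Y_T=Z$, shows that $(U',U,Z)$ and $Z$ belong to $\mathcal F$. Thus $\mathcal F$ is closed under taking suffixes. By (3), it is likewise closed under taking prefixes.

The fitted positive non-product law has a suffix $(U,Z)$ whose first bit $U\sim\mathrm{Ber}(q)$ is dependent on $Z$. The prefix $(U',U)$ of its self-gluing lies in $\mathcal F$. As in Step 1 above, it is a positive symmetric pair with correlation in $(0,1)$.

Using (3), append $N$ conditionally independent noisy copies to $U$. Repeat the self-gluing with these copies as $Z$, take the prefix $(U',U)$, and let $N\to\infty$. This gives $(U,U)\in\mathcal F$.

By (2), we can now prepend an exact copy of any $\mathrm{Ber}(q)$ coordinate to a member of $\mathcal F$. Prepending several copies and taking a prefix performs any selection and reordering. Hence the members of $\mathcal F$ whose coordinates are all $\mathrm{Ber}(q)$ form a gluing class, and it contains a positive non-product law. Theorem 1 gives $\Phi_q(P)\in\mathcal F$ for all $P$.

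(i) By (4), the laws $\Phi_q(P)$ on $d$ bits form a simplex of dimension $2^{d-1}-1$. It lies in the closure of $\mathcal M_d$. With $k$ parameters, that closure has Hausdorff dimension at most $k$.

(ii) Put $w=q(1-q)$. Models converge to $\Phi_q(P)\ge wP$, so $G(P)\le\log(1/w)$ in every dimension. The independence test gives $G(P\otimes P)=2G(P)$. Iterating and using boundedness yields $G\equiv0$.

If additivity holds instead, the error $I_{\mathrm{GM}}-I$ is bounded by (1) and doubles on two independent copies. It must vanish, so the independence test holds as well. In both cases the closure of $\mathcal M_d$ contains the full simplex, and $k\ge2^d-1$.

For attainment in (ii), take all positive laws. For (i), take all positive laws with $m=\bar m$. Then $L(X)=H(X\oplus\xi)$, where one independent fair bit $\xi$ is added to every coordinate modulo two. Hence $I_{\mathrm{GM}}(X;Y)=I(X\oplus\xi;Y\oplus\xi)$, which passes the masking test. ∎

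**Proof of Theorem 3.** The function $\Delta$ is nondecreasing and satisfies $\Delta(2d)\le2\Delta(d)$. We may therefore assume that it is finite everywhere. The tails of its defining series give $2^{-j}\Delta(2^jd)\to0$, and hence $\Delta(d)=o(d)$.

We use the doubling argument of Hyers (1941). For $P$ on $d$ bits, set $G_j(P)=2^{-j}G(P^{\otimes2^j})$. The bound on independence violations gives
$$|G_j(P)-G_{j-1}(P)|\le2^{-j}\varepsilon(2^jd).$$
Thus $G_j$ converges uniformly in each dimension to a continuous, nonnegative, permutation-invariant function $G^*$. It satisfies $|G-G^*|\le\Delta(d)$.

Suppose $X$ and $Y$ are conditionally independent given $Z$. Apply (2) to $2^j$ independent copies, divide by $2^j$, and let $j\to\infty$. The violation term vanishes, leaving
$$G^*(X,Z,Y)+G^*(Z)\le G^*(X,Z)+G^*(Z,Y).$$
So $\{G^*=0\}$ is closed under gluing and, by self-gluing, under marginalization. It is a gluing class containing $p$. Theorem 1 gives $G^*(\Phi_q(P'))=0$ for every $P'$.

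Write $\Phi_q(P')=wP'+(1-w)P''$ with $w=q(1-q)$. We have
$$L(\Phi_q(P'))\ge wL(P')+(1-w)H(P''),$$
$$H(\Phi_q(P'))\le wH(P')+(1-w)H(P'')+\log2.$$
Subtracting, and taking $P'=P^{\otimes2^j}$, gives
$$wG(P^{\otimes2^j})\le G(\Phi_q(P'))+\log2\le\Delta(2^jd)+\log2.$$
Dividing by $2^j$ shows that $G^*(P)=0$. Hence $G(P)\le\Delta(d)$, and (1) gives the error bounds.

For sharpness, use the architecture with $m=\bar m$. It is permutation-closed, fits independent copies of a flip-symmetric noisy pair, and passes masking. For independent $X,Y$, we have $I(X\oplus\xi;Y\oplus\xi)\le\log2$, with equality for constants. So $\Delta(d)=\log2$, which is the gap of a point mass. ∎

**Proof of Corollary 1.** We count in the manner of Shtarkov (1987). Assume that $\mathcal M_d$ is finite and $N=\lfloor2^{d-1}e^{-\Delta(d)}\rfloor\ge1$. The empirical law of any $x_1,\dots,x_N\in\{0,1\}^d$ has entropy at most $\log N$. By Theorem 3, some model satisfies
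$$\prod_im(x_i)\ge(Ne^{\Delta(d)})^{-N}\ge2^{-(d-1)N}.$$
Sum over all $2^{dN}$ sequences. Each model contributes at most one in total, so $|\mathcal M_d|\ge2^N$.

If $\varepsilon(d)<d/\log^2d$ for all large $d$, then $\Delta$ is finite and hence $o(d)$. This gives $\log_2|\mathcal M_d|\ge2^{d-o(d)}$, contrary to the size assumption. ∎

### A.3 Proofs in Section 4.3

**Proof of Theorem 4.** If all models of dimension at most $d_0-1$ are Gaussian, affine closure gives (i). Suppose one is not. We prove density of the models in total variation (TV), then upgrade it to $G=0$.

Call a sequence of absolutely continuous laws *good* if its TV distance to the set of models tends to zero. Call a law good if the constant sequence is good. Goodness is preserved by invertible affine maps, which may vary along the sequence, and by perturbations that vanish in TV.

*Step 1: gluing and deleting.* Let $P_n$ be the gluing of good sequences for $(X,Z)$ and $(Z,Y)$, in total dimension at most $d_0$. We show that $P_n$ and its $Z$-marginals are good.

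Choose models $m_n,m_n'$ approaching the two marginals in TV. For densities $p,m$,
$$\Pr_p\big(p>(1+\eta)m\big)\le\frac{1+\eta}{\eta}\,\mathrm{TV}(p,m).$$
There are therefore $\eta_n\to0$ and bounded sets $E_n$ with $P_n(E_n)\to1$ such that, on $E_n$, the joint density is bounded and
$$p_n^{XZ}\le(1+\eta_n)m_n,\qquad p_n^{ZY}\le(1+\eta_n)m_n'.$$

The law $Q_n=P_n(\cdot\mid E_n)$ is a data law. Its $XZ$- and $ZY$-marginals have gaps at most $\log\big((1+\eta_n)/P_n(E_n)\big)\to0$. Conditional independence under $P_n$ gives
$$I_{Q_n}(X;Y\mid Z)\le D_{\mathrm{KL}}(Q_n\Vert P_n)=-\log P_n(E_n)\to0.$$
By (2), $G(Q_n)+G(Q_n^Z)\to0$, and Pinsker's inequality proves the claim. In particular, self-gluing shows that deleting one coordinate from dimension at most $d_0-1$ preserves goodness.

*Step 2: weak limits.* Some linear functional of the non-Gaussian model is non-Gaussian. Step 1 thus gives a good non-Gaussian scalar $X$ with finite variance.

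In dimension $d\le d_0-2$, adding an independent good scalar to one coordinate preserves goodness: take a product, apply a linear map, and delete a coordinate.

Suppose a good sequence $P_n$ in such a dimension converges weakly to an absolutely continuous $P$. Let $\kappa_\sigma$ be the density of $d$ independent copies of $\sigma X$. Then $P_n*\kappa_\sigma$ is good. It converges to $P*\kappa_\sigma$ in TV, by the $L^1$-continuity of translations. Letting $\sigma\to0$ shows that $P$ is good.

By the central limit theorem, the standard Gaussian is good. Below, $\nu,\nu',\nu''$ denote fresh standard Gaussian variables.

*Step 3: a space of functions.* Put $Z=X+\nu$, so $(Z,X)$ is good. Let $\mathcal V$ consist of the continuous $f$ for which $(Z,f(Z))$ lies in the weak closure of $\mathcal M_2$. By Step 2, this is equivalent to $(Z,f(Z)+\sigma\nu')$ being good for every $\sigma>0$.

If $(Z,A_n)$ and $(Z,B_n)$ are good sequences, we can glue them along $Z$, form a nontrivial linear combination of $A_n$ and $B_n$, and delete the extra coordinate. This uses $d_0\ge4$. Hence $\mathcal V$ is a vector space. It contains the affine functions, and every continuous pointwise limit of its members.

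Averaging conditionally independent copies of $X$ given $Z$ shows that $\mathcal V$ contains
$$\psi(z)=\mathbb E[X\mid Z=z]=z+(\log p_Z)'(z).$$
This function is real-analytic. It is not affine, since otherwise $Z$ would be Gaussian, and then so would $X$ by characteristic functions.

*Step 4: if $f,g\in\mathcal V$ are smooth, then $f'g\in\mathcal V$.* We use difference quotients, as in Leshno et al. (1993). With a fresh $\nu$, put
$$Z_s=Z+sg(Z)+s^2\nu.$$
The pair $(Z,Z_s)$ is good for each $s>0$. Also $\mathrm{TV}(Z_s,Z)\to0$ as $s\to0$. Indeed, $z\mapsto z+sg(z)$ tends to the identity in $C^1$ on compact sets, and the added noise vanishes.

Let $A_s=f(Z_s)+s^2\nu'$. The law of $(Z_s,A_s)$ is within $\mathrm{TV}(Z_s,Z)$ of the good law of $(Z,f(Z)+s^2\nu')$. It is therefore good along $s\to0$. Glue it with $(Z,Z_s)$ and delete $Z_s$ to see that $(Z,A_s)$ is good.

Finally, take $B_s=f(Z)+s^2\nu''$. The sequence $(Z,(A_s-B_s)/s)$ is good and converges almost surely to $(Z,f'(Z)g(Z))$.

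*Step 5: density in TV.* By Step 4, $\mathcal V$ contains the unital algebra $\mathcal B$ generated by the derivatives of its smooth members. It also contains $\psi^{(k)}$ and $z\psi^{(k)}$ for $k\ge1$. For $k\ge2$, the algebra $\mathcal B$ therefore contains both
$$\psi^{(k)}\quad\text{and}\quad z\psi^{(k)}=(z\psi^{(k-1)})'-\psi^{(k-1)}.$$
Given $z_1\ne z_2$, analyticity and non-affineness provide $k\ge2$ with $\psi^{(k)}(z_1)\ne0$. One of the two displayed functions then separates $z_1$ from $z_2$. Applying Stone–Weierstrass on growing intervals gives $\mathcal V=C(\mathbb R)$.

Since $Z$ has no atoms, the laws of $(f_1(Z),\dots,f_d(Z))$ with continuous $f_i$ approximate every finitely supported law weakly. They are thus weakly dense. For $d\le d_0-2$, glue noisy versions of the pairs $(Z,f_i(Z))$ along $Z$ and delete $Z$. Step 2 shows that every absolutely continuous law on $\mathbb R^d$ is good.

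*Step 6: from TV to likelihood.* Let $\mathcal A$ consist of the probability densities $p$, bounded away from zero on bounded sets, such that
$$L(Q)\le\mathbb E_Q[-\log p]\quad\text{for every data law }Q\text{ of the same dimension}.$$
This set contains the models and is affine-closed. For $p\in\mathcal A$ on $\mathbb R^k$, let $p^{[n]}$ be the normalization of $\min(p,n)\mathbf 1_{[-n,n]^k}$. Then $G(p^{[n]})\le D_{\mathrm{KL}}(p^{[n]}\Vert p)\to0$.

There is a converse. Suppose $r_n$ increases to a probability density $p$, each $r_n$ is bounded, supported on $[-n,n]^k$ and bounded away from zero there, and the normalizations $R_n$ satisfy $G(R_n)\to0$. Choose models with $D_{\mathrm{KL}}(R_n\Vert m_n)\to0$. Then
$$\mathbb E_{R_n}|\log(R_n/m_n)|\le D_{\mathrm{KL}}(R_n\Vert m_n)+2\,\mathrm{TV}(R_n,m_n)\to0.$$
Every data law $Q$ satisfies $Q\le CR_n$ for one constant $C$ and all large $n$. Hence $L(Q)\le\mathbb E_Q[-\log r_n]+o(1)$. Monotone convergence gives $p\in\mathcal A$.

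Apply this criterion to products of truncations. By (2) with $T$ empty, $\mathcal A$ is closed under products in total dimension at most $d_0$.

Next apply it to the marginal of $p^{[n]}$ with one coordinate deleted. That marginal is bounded away from zero on its cube, so the self-gluing along it is a data law. By (2), the marginal has gap at most $2G(p^{[n]})$. Thus $\mathcal A$ is closed under deleting a coordinate from dimension at most $d_0-1$.

Now fix $d\le d_0-2$. Let $\lambda_\sigma$ be the density of $\sigma$ times $d$ independent draws from a fixed one-dimensional model. Adding noise one coordinate at a time shows that $m*\lambda_\sigma\in\mathcal A$ for every $m\in\mathcal M_d$.

Given a data law $Q$ and $\eta\in(0,1)$, put $Q'=(1-\eta)Q+\eta\,\mathcal N(0,\mathrm{Id})$. By Step 5, there are models $m_n\to Q'$ in $L^1$. In
$$L(Q)\le\mathbb E_Q[-\log(m_n*\lambda_\sigma)],$$
let $n\to\infty$ and then $\sigma\to0$. In both limits the densities converge in $L^1$ and are uniformly bounded below on the support of $Q$. The lower bound comes from tightness and the local lower bound on $\lambda_\sigma$ in the first limit, and from the Gaussian component in the second. Since $Q$ has bounded density, the expectations converge. Therefore
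$$L(Q)\le\mathbb E_Q[-\log Q']\le H(Q)-\log(1-\eta).$$
Letting $\eta\to0$ gives $G(Q)=0$, which is (ii). ∎

**Proof of Corollary 2.** Otherwise, Theorem 4 with $d_0=4$ and Pinsker's inequality show that $\mathcal M_1$ approximates every scalar data law in $L^1$.

Let $u$ equal $2$ on $K+1$ intervals of length $\ell=1/(2K+2)$, separated by gaps of the same length, and zero elsewhere. A union of at most $K$ intervals either misses one of these intervals entirely or covers a gap. On that interval or gap, $|m-u|\ge1$. Hence $\|m-u\|_1\ge\ell$ for every $m\in\mathcal M_1$, a contradiction. ∎
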